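\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\sc Remark}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the $J$-unitary version of the
Janashia--Lagvilava theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $J$-spectral factorization algorithm of Ephremidze and Spitkovsky rests
on a theorem by which almost every triangular Laurent matrix polynomial of a
certain form is made analytic by a structured $J$-unitary multiplier. We give
a short self-contained proof of this theorem. The multiplier is defined by
one formula, and a single rank-one decomposition yields both its
$J$-unitarity and its determinant. The formula requires an explicit Hermitian
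matrix to be nonsingular. This holds outside a set of measure zero, on which
we show that no such multiplier exists. A worked example is included.
\end{abstract}

\begin{IEEEkeywords}
$J$-spectral factorization, $J$-unitary matrix polynomials,
Janashia--Lagvilava method.
\end{IEEEkeywords}

\section{Introduction}

Many problems of prediction and control reduce to the spectral factorization
of a positive definite matrix function (see the survey \cite{SK}), and
$\mathcal H_\infty$ control calls for its indefinite counterpart \cite{Fr}.
The Janashia--Lagvilava method \cite{JL}, \cite{JLE} treats the definite
problem by correcting a triangular factor, one row at a time, with unitary
multipliers of a special form. Ephremidze and Spitkovsky \cite{ES} adapted
the method to the indefinite case. Their main theorem \cite[Th.~1]{ES} states
that the required $J$-unitary multiplier exists almost surely.

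The proof sketched in \cite{ES} follows \cite{JLE}. For $m\times m$ matrices,
it introduces an auxiliary system of $m$ conditions on unknown polynomials
and their conjugates, and shows that any two solutions have a constant
indefinite scalar product. Elimination in a block Toeplitz--Hankel system
then produces $m$ solutions, which form a matrix function $V$. A separate
argument shows that $\det V$ is constant, and finally $V$ is normalized by
$V(1)^{-1}$. The same auxiliary system underlies the simplified proof for
$J=I$ in \cite{EL}, the version over finite fields in \cite{ES23} (which
avoids the last inversion), and the block version in \cite{WEGV}. For $J=I$,
existence can also be deduced from the matrix spectral factorization theorem
\cite[Sect.~5]{EMS}, but that theorem requires positivity.

The proof given here needs no auxiliary system, elimination, or
normalization, and it quotes no factorization theorem. We rewrite the problem
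as one congruence modulo $z^N$, write down a solution, and verify it by
inspecting powers of $z$. We also prove that the exceptional set has measure
zero and, as a complement, that it cannot be reduced.

Several ingredients are borrowed. The shift of the last row by $z^{-N}$, and
a truncation similar to the one used below, occur in \cite{EL}. The principle
that a self-adjoint polynomial is constant drives the proofs in \cite{JLE}
and \cite{ES} as well. In coordinates, our solution is an instance of the
classical realization formula for $J$-unitary rational functions \cite{AG},
\cite{BGR} (see Remark~\ref{r:real}), although no result of that theory is
used. The contribution of this note is the reduction of the theorem to such a
formula, together with the short direct verification.

\section{Formulation of the problem}

Fix an integer $N\ge1$ and a signature $J=\diag(J_1,\ldots,J_m)$, where the
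signs $J_k=\pm1$ are arbitrary. Write $\cP_N^+$ and $\cP_N^-$ for the complex
polynomials of degree at most $N$ in $z$ and in $z^{-1}$, respectively. We
are given
\begin{equation}\label{F}
F=\begin{pmatrix}
1&\cdots&0&0\\
\vdots&\ddots&\vdots&\vdots\\
0&\cdots&1&0\\
\zeta_1&\cdots&\zeta_{m-1}&f
\end{pmatrix},
\end{equation}
where
\begin{equation}\label{data}
\zeta_1,\ldots,\zeta_{m-1}\in\cP_N^-,\quad f\in\cP_N^+,\quad f(0)\ne0.
\end{equation}
The task is to find an $m\times m$ matrix function $U$ with the four
properties asserted in \cite[Th.~1]{ES}:
\begin{itemize}
\item[(a)] the first $m-1$ rows of $U$ have entries in $\cP_N^+$, and the
last row has entries in $\cP_N^-$;
\item[(b)] $FU$ has entries in $\cP_N^+$;
\item[(c)] $U$ is $J$-unitary: $U(z)JU(z)^*=J$ for $|z|=1$;
\item[(d)] $\det U$ is constant.
\end{itemize}

\section{Notation}

Let $\cP^\pm=\bigcup_n\cP_n^\pm$. A matrix is said to belong to one of these
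classes if all its entries do. For a Laurent matrix polynomial
$A=\sum_nA_nz^n$, put
$$
A^*=\sum\nolimits_n\overline{A_n}^{\,T}z^{-n},\qquad
[A]_+=\sum\nolimits_{n\ge0}A_nz^n.
$$
On the unit circle $A^*$ is the usual Hermitian conjugate. Thus (c) is
equivalent to $U^{-1}=JU^*J$, and hence to $U^*JU=J$. The sign $\equiv$
always means congruence of polynomials modulo $z^N$.

Let
$$
\Lambda=\diag(1,\ldots,1,z^{-N}).
$$
This matrix is $J$-unitary, and the last row of $F\Lambda$ is $z^{-N}g$,
where
$$
g=(g_1,\ldots,g_m)=(z^N\zeta_1,\ldots,z^N\zeta_{m-1},f)\in\cP_N^+.
$$

Let $L_k$ be the $N\times N$ lower triangular Toeplitz matrix whose first
column lists the coefficients of $1,z,\ldots,z^{N-1}$ in $g_k$, and let
\begin{equation}\label{T}
T=J_1L_1L_1^*+\cdots+J_mL_mL_m^*.
\end{equation}
We identify $p\in\cP_{N-1}^+$ with its column of coefficients. Then
$L_kp\equiv g_kp$ and $L_k^*p=[g_k^*p]_+$, so that
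\begin{equation}\label{Tp}
Tp\equiv gJ[g^*p]_+ .
\end{equation}

\section{The main result}

\begin{theorem}\label{main} {\rm (cf. \cite[Th.~1]{ES})}
Let $F$ satisfy \eqref{F}, \eqref{data}, and let $J$ be any signature. If
$\det T\ne0$, then the matrix function $U$ given explicitly by \eqref{y},
\eqref{W} below has the properties {\rm(a)--(d)}, with $\det U=1$ and
$U(1)=I$.

The condition $\det T\ne0$ holds almost surely: for each fixed $f$, it fails
only on a closed set of Lebesgue measure zero in the space of coefficients of
$\zeta_1,\ldots,\zeta_{m-1}$.
\end{theorem}

\begin{remark}
By Proposition~\ref{conv} below, the theorem covers every $F$ for which a
matrix function $U$ satisfying {\rm(a)--(d)} exists. For $J=I$ there are no
exceptions, since $T\ge L_mL_m^*>0$, and we recover the existence theorem of
\cite{JLE}.
\end{remark}

\smallskip

{\em Proof of Theorem~\ref{main}:}
Since $T$ is invertible, \eqref{Tp} provides, entry by entry, a unique row
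$y=(y_1,\ldots,y_m)\in\cP_{N-1}^+$ such that
\begin{equation}\label{y}
gJ[g^*y]_+\equiv(1+z+\cdots+z^{N-1})\,g.
\end{equation}
Define
\begin{equation}\label{W}
W=I+(z-1)J[g^*y]_+,\qquad U=\Lambda W.
\end{equation}

(a) We have $W\in\cP_N^+$ and $W(1)=I$. Hence $U$ has the required form and
$U(1)=I$.

(b) By \eqref{y},
$$
gW\equiv g+(z^N-1)g\equiv0.
$$
Since $gW$ has degree at most $2N$, the last row $h=z^{-N}gW$ of $FU$ lies in
$\cP_N^+$. The other rows of $FU$ are rows of $W$.

(c) The difference $R=g^*y-[g^*y]_+$ contains only negative powers of $z$.
Putting $B=I-(z-1)JR$ and $b=(z-1)y$, we obtain
\begin{equation}\label{key}
W=B+Jg^*b,\qquad B\in\cP^-,\quad b\in\cP_N^+.
\end{equation}
Consequently,
$$
W^*JW=(B^*+b^*gJ)JW=B^*JW+(z^Nb^*)h\in\cP^+.
$$
Being equal to its own adjoint, $W^*JW$ also lies in $\cP^-$. So it is
constant, and its value at $z=1$ is $J$. Thus $W$ is $J$-unitary, and so is
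$U=\Lambda W$.

(d) Expand $\det W$ by columns according to \eqref{key}. The terms that
contain the column $Jg^*$ more than once vanish, so
$$
\det W=\det B+\sum\nolimits_{j=1}^m b_j\det B^{(j)},
$$
where $B^{(j)}\in\cP^-$ is $B$ with its $j$th column replaced by $Jg^*$.
Hence $\det U=z^{-N}\det W\in\cP^-$. On the other hand,
$\det U=\det(FU)/f$ has no pole at $0$, by (b) and \eqref{data}. Therefore
$\det U$ is constant, equal to $\det U(1)=1$.

Finally, for fixed $f$, $\det T$ is a real polynomial in the real and
imaginary parts of the coefficients of the $\zeta_j$. When all $\zeta_j$
vanish, it equals $\det(J_mL_mL_m^*)=\pm|f(0)|^{2N}\ne0$. The zero set of a
nonzero polynomial is closed and has measure zero. \hfill$\blacksquare$

\smallskip

The next statement is not needed for the theorem. It shows that no solvable
case has been left out.

\begin{proposition}\label{conv}
Let $F$ satisfy \eqref{F}, \eqref{data}. If some $U$ has the properties
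{\rm(a)--(d)}, then $\det T\ne0$.
\end{proposition}

{\em Proof:}
The matrix $W=\Lambda^{-1}U$ is $J$-unitary and lies in $\cP^+$, and
$gW=z^Nh$, where $h\in\cP^+$ is the last row of $FU$. Let $p\in\cP_{N-1}^+$
satisfy $Tp=0$, and put $x=[g^*p]_+$. Then $gJx\equiv0$ by \eqref{Tp}, so
$F\Lambda Jx\in\cP^+$. By (c) and (d), the determinant of the polynomial $FU$
is a nonzero constant multiple of $f$. Hence
$$
JW^*x=W^{-1}Jx=(FU)^{-1}F\Lambda Jx
$$
has no pole at $0$. But the Laurent polynomial
$$
W^*x=z^{-N}h^*p-W^*(g^*p-x)
$$
contains only negative powers of $z$. So $W^*x=0$, and thus $x=0$. The last
entry of $x$ is $L_m^*p$, and $L_m$ is invertible because $f(0)\ne0$.
Therefore $p=0$. \hfill$\blacksquare$

\begin{remark}
In \cite{ES} the exceptional cases are associated with the singularity of a
matrix $\Delta$ of order $N+1$. This is not quite the same condition. Take
$m=2$, $N=1$, $J=\diag(-1,1)$, $f=1$ and $\zeta_1=\gamma_0+\gamma_1z^{-1}$.
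Then $T=1-|\gamma_1|^2$, whereas
$$
\Delta=I-\Gamma\Gamma^*,\qquad
\Gamma=\begin{pmatrix}\gamma_0&\gamma_1\\ \gamma_1&0\end{pmatrix}.
$$
For $\zeta_1=1$ we have $\det\Delta=0$, although $U=I$ is a solution. For
$\zeta_1=1+z^{-1}$ we have $\det\Delta=-1$ and $T=0$, so there is no
solution. In the latter case the construction of \cite{ES} stops at its last
step, because $V(1)$ is singular.
\end{remark}

\section{Description of the computation}

The proof translates into the following steps, which can serve as Step~2 of
Procedure~3 in \cite{ES}. Let $Z$ be the $N\times N$ lower shift matrix, and
let $G$ be the $N\times m$ matrix whose $k$th column is the first column of
$L_k$.

\smallskip

{\sc Step 1.} Form $T$ by \eqref{T}. If it is singular, the problem has no
solution.

{\sc Step 2.} Solve $TY=(I-Z)^{-1}G$, which is \eqref{y} in coordinates. The
columns of $Y$ are $y_1,\ldots,y_m$.

{\sc Step 3.} Form the polynomials
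$$
w_{kj}=\delta_{kj}+(z-1)J_k\,(L_k^*y_j),\qquad 1\le k,j\le m,
$$
and divide the last row of $W=(w_{kj})$ by $z^N$ to obtain $U$.

\begin{remark}\label{r:real}
Each $L_k$ commutes with $Z$, and $I-ZZ^*$ is the projection onto the first
coordinate. Hence
$$
T-ZTZ^*=GJG^*,
$$
so $T$ has displacement rank at most $m$, as does $\Delta$ in \cite{ES}.
Moreover, the coefficient of $z^n$ in $[g^*y]_+$ is $G^*(Z^*)^nY$, whence
$$
W=I+(z-1)JG^*(I-zZ^*)^{-1}T^{-1}(I-Z)^{-1}G.
$$
This is the classical $J$-unitary function attached to an invertible solution
of a Stein equation \cite{AG}, \cite{BGR}, and it is what suggested
\eqref{W}.
\end{remark}

\section{Numerical example}

Let $m=N=2$, $J=\diag(-1,1)$, $f=1$ and $\zeta_1=z^{-1}+z^{-2}$. Then
$g=(1+z,\;1)$, and the system of Step~2 reads
$$
\begin{pmatrix}0&-1\\-1&-1\end{pmatrix}Y=
\begin{pmatrix}1&1\\2&1\end{pmatrix}.
$$
Its solution corresponds to $y=(-1-z,\;-z)$, and Step~3 gives
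$$
U=\begin{pmatrix}z^2+z-1&z^2-1\\ z^{-2}-1&z^{-2}+z^{-1}-1\end{pmatrix}.
$$
Direct multiplication confirms that $UJU^*=J$, $\det U=1$, and
$$
FU=\begin{pmatrix}z^2+z-1&z^2-1\\ z+1&z\end{pmatrix}.
$$

\begin{thebibliography}{11}

\bibitem{SK} A.~H. Sayed and T.~Kailath, ``A survey of spectral factorization
methods,'' \emph{Numer. Linear Algebra Appl.}, vol.~8, pp.~467--496, 2001.

\bibitem{Fr} B.~A. Francis, \emph{A Course in $H_\infty$ Control Theory}.
Berlin: Springer, 1987.

\bibitem{JL} G.~Janashia and E.~Lagvilava, ``A method of approximate
factorization of positive definite matrix functions,'' \emph{Studia Math.},
vol.~137, pp.~93--100, 1999.

\bibitem{JLE} G.~Janashia, E.~Lagvilava, and L.~Ephremidze, ``A new method of
matrix spectral factorization,'' \emph{IEEE Trans. Inform. Theory}, vol.~57,
pp.~2318--2326, 2011.

\bibitem{ES} L.~Ephremidze and I.~Spitkovsky, ``An algorithm for $J$-spectral
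factorization of certain matrix functions,'' arXiv:2103.10054, 2021.

\bibitem{EL} L.~Ephremidze and E.~Lagvilava, ``On compact wavelet matrices of
rank $m$ and of order and degree $N$,'' arXiv:1109.3809, 2011.

\bibitem{ES23} L.~Ephremidze and I.~Spitkovsky, ``Random generator of
orthogonal matrices in finite fields,'' arXiv:2305.08167, 2023.

\bibitem{WEGV} Y.~Wang, L.~Ephremidze, R.~Garc\'{\i}a Reyes, and
P.~Valdes-Sosa, ``Exponential speedup of the Janashia--Lagvilava matrix
spectral factorization algorithm,'' arXiv:2503.02553, 2025.

\bibitem{EMS} L.~Ephremidze, G.~Mishuris, and I.~Spitkovsky, ``On the exact
spectral factorization of rational matrix functions with applications to
paraunitary filter banks,'' arXiv:2312.03518, 2023.

\bibitem{AG} D.~Alpay and I.~Gohberg, ``Unitary rational matrix functions,''
in \emph{Topics in Interpolation Theory of Rational Matrix-valued Functions},
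Oper. Theory Adv. Appl., vol.~33. Basel: Birkh\"auser, 1988, pp.~175--222.

\bibitem{BGR} J.~A. Ball, I.~Gohberg, and L.~Rodman, \emph{Interpolation of
Rational Matrix Functions}, Oper. Theory Adv. Appl., vol.~45. Basel:
Birkh\"auser, 1990.

\end{thebibliography}

\end{document}
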